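# Quasidifferentiability of differential inclusions with touching $C^2$ strongly convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper studies a differential inclusion whose right-hand side is the sum of a polytope with $C^1$ vertices and of linear images of intersections of convex sets. Each intersection is given by finitely many $C^2$ inequalities, strongly convex in the velocity, and is nonempty on an open set of phase points. No constraint qualification is imposed, so the sets may touch. It is proved that such a right-hand side is locally Lipschitz, and the directional derivatives of the squared distance to it are calculated. The functional built from this distance is shown to be quasidifferentiable at every point, and pointwise minimum conditions are obtained. For this class a conjecture of Fominyh on a substitute functional is confirmed as well. The proof uses a theorem of independent interest: every Lipschitz semialgebraic (or o-minimally definable) function on $\mathbb R^n$ is a difference of two Lipschitz convex functions. Examples show that the assumptions on the inequalities cannot be dropped.

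## 1. Introduction

Several simultaneous restrictions on the velocity of a system lead to a differential inclusion with an intersection of convex sets in its right-hand side. Fominyh [1], continuing [2], suggested a descent method for inclusions whose right-hand sides are sums of convex hulls and intersections. The method minimizes a functional $I(x,z)$ containing the squared distance from the velocity $z$ to the set $F(x)$, and it needs this functional to be quasidifferentiable. In [1] this property is obtained for products of segments, provided that the active functions switch finitely many times.

In dimension two or more, the support function of an intersection is only the convex envelope of the minimum of the support functions. In [1, Remark 5.1] the envelope is omitted, which gives a substitute functional $\widetilde I$. The substitute has the correct zeros for one intersection, but for a sum it may vanish on curves that are not solutions (Example 7.1 below). So we ask whether the functional $I$ itself is quasidifferentiable, in particular when the intersected sets only touch.

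Lipschitz continuity of intersections is classical under an interior point or regularity condition [3], [4]. Directional derivatives of optimal values, and hence of support functions, are known under regularity, constant rank or directional conditions [5], [6], [7]. The usual formulas involve Lagrange multipliers, which need not exist for touching sets. The closest result without such conditions is due to Balashov and Repovš [8, Theorem 3.1]. It shows that a nonempty intersection of two Lipschitz mappings, one of which has values with a quadratic modulus of convexity, is Hölder continuous with exponent $1/2$. Under their assumptions this exponent is the best possible.

We prove that for finitely many $C^2$ strongly convex inequalities, solvability on an open set of phase points is enough. The intersection is locally Lipschitz (Theorem 4.2), its support function has explicit directional derivatives (Theorem 4.4), and $I$ is quasidifferentiable with no assumption on switchings (Theorem 6.2). For the same class $\widetilde I$ is quasidifferentiable too, as conjectured in [1, Problem 5.2].

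At a point of contact the directional derivative is a Lipschitz semialgebraic function of the direction, in general neither convex nor concave. We therefore prove that every Lipschitz definable function on $\mathbb R^n$ is a difference of Lipschitz convex functions, uniformly in definable families (Theorem 5.2). We have not found this statement in the literature. Convex difference representations are known for piecewise $C^{1,1}$ functions and for optimal values of certain quadratic programs [9]. In [10] Lipschitz definable functions and quasidifferentiable functions are treated as separate classes.

Several ideas are borrowed. Theorem 4.2 develops Glaeser's observation that the square root of a nonnegative $C^2$ function is locally Lipschitz [11], and its reduction to balls recalls Kirszbraun's theorem [12]. Tangent directions of degenerate constraints are described by second derivatives in the theory of 2-regularity [13], although 2-regularity is not assumed here. Cutting a set into pieces with almost constant normals is a standard device of Lipschitz geometry [14], [15].

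## 2. Basic definitions and notations

We write $|\cdot|$ for the Euclidean norm, $B_r(a)$ for a closed ball, $\mathbf e_i$ for the standard basis vectors and $\Delta_m$ for the unit simplex of $\mathbb R^m$. Put $a_+=\max\{a,0\}$. The support function of a set $F$ is $c(F,\psi)$, and $\rho(z,F)$ is the distance from $z$ to $F$. Lipschitz continuity of set-valued mappings refers to the Hausdorff metric.

As in [1], $X=C_n[0,T]\times P_n[0,T]$ consists of the pairs of a continuous and a bounded piecewise continuous vector-function. It carries the $L^2$ norm, so $X^*=L^2_{2n}[0,T]$.

A function $f$ is *quasidifferentiable* at a point $x$ [16] if there are convex weakly$^*$ compact sets $\underline\partial f(x)$, $\overline\partial f(x)$ such that for all $d$
$$
f'(x;d):=\lim_{\alpha\downarrow0}\frac{f(x+\alpha d)-f(x)}{\alpha}=\max_{v\in\underline\partial f(x)}\langle v,d\rangle+\min_{w\in\overline\partial f(x)}\langle w,d\rangle .
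$$

For an open convex set $\mathcal O$, let $\mathcal D_K(\mathcal O)$ be the class of differences $u-v$ of convex $K$-Lipschitz functions on $\mathcal O$. For the whole space we write $\mathcal D_K$. We need three elementary properties.

**(D1)** If $f_1\in\mathcal D_{K_1}$ and $f_2\in\mathcal D_{K_2}$, then $\alpha f_1+\beta f_2\in\mathcal D_{|\alpha|K_1+|\beta|K_2}$. Also $(f_1)_+\in\mathcal D_{K_1}$, because $(u-v)_+=\max\{u,v\}-v$.

**(D2)** Let $f_k\in\mathcal D_K(\mathcal O_k)$, where the sets $\mathcal O_k$ increase to the whole space. If $f_k$ converge pointwise on a nonempty set, then the limit agrees on that set with a function from $\mathcal D_K$. To see this, normalize the convex parts at one point of the set and apply the Arzelà–Ascoli theorem.

**(D3)** A positively homogeneous function $\theta$ belongs to $\mathcal D_K$ iff
$$
\theta(d)=\max_{v\in V}\langle v,d\rangle+\min_{w\in W}\langle w,d\rangle
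$$
with convex compact sets $V,W\subset B_K(0)$. Indeed, each convex part $u$ may be replaced by the sublinear function $\lim_{t\to\infty}u(td)/t$.

"Definable" means definable in a fixed o-minimal structure on the real field [17]. Only the semialgebraic structure is needed for differential inclusions. We use the following standard facts. Sets given by first-order formulas in definable data are definable. Definable sets and functions admit $C^2$ cell decompositions. The members of a definable family of subsets of $\mathbb R$ consist of a uniformly bounded number of points and intervals. We also use the theorem of Kurdyka and Parusiński [14].

**(KP)** A definable set in $\mathbb R^l\times\mathbb R^n$ is a finite union of definable sets whose fibres over $\mathbb R^l$ have the following property: any two points $a,b$ of a fibre are joined in that fibre by an arc of length at most $M|a-b|$. The constant $M$ does not depend on the fibre.

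## 3. Statement of the problem

Let $U\subset\mathbb R^n$ be open. We call the mapping
$$
G(x)=\{v\in\mathbb R^\nu \mid g_p(x,v)\le0,\ p=\overline{1,m}\},\qquad x\in U, \tag{1}
$$
an *admissible intersection* if the following conditions hold.

**(A1)** The functions $g_p$ belong to $C^2(U\times\mathbb R^\nu)$.

**(A2)** The functions $g_p(x,v)-\kappa|v|^2$ are convex in $v$ for some $\kappa>0$.

**(A3)** $G(x)\neq\emptyset$ for every $x\in U$.

Dividing by $\kappa$, we always take $\kappa=1$. Put $g=\max_p g_p$.

Consider the differential inclusion
$$
\dot x\in F(x),\qquad F(x)=\operatorname{co}\{f_1(x),\dots,f_r(x)\}+\sum_{j=1}^sA_jG_j(x), \tag{2}
$$
where $f_i\in C^1(U,\mathbb R^n)$, the $A_j$ are constant matrices and the $G_j$ are admissible intersections. A sum of several convex hulls can be written as a single one. Examples 7.1 and 7.2 of [1] have form (2). For instance, the segment $\operatorname{co}\{x_1,x_2\}$ is given by $(v-x_1)(v-x_2)\le0$.

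A trajectory has to start at $x_0$, lie on a surface $e(x)=0$ with $e\in C^1$, and satisfy $x_j(T)=x_{Tj}$ for $j\in J$. Following [1], put
$$
H(x,z)=\tfrac12\rho^2(z,F(x)),\qquad I(x,z)=\int_0^TH(x(t),z(t))\,dt+I_0(x,z), \tag{3}
$$
where, with $\hat x(t)=x_0+\int_0^tz(\tau)\,d\tau$,
$$
I_0(x,z)=\frac12\sum_{j\in J}(\hat x_j(T)-x_{Tj})^2+\frac12\int_0^T\big(|e(x(t))|^2+|x(t)-\hat x(t)|^2\big)dt .
$$
The functional is considered at the points $(x,z)\in X$ with $x([0,T])\subset U$.

Let $G_{jp}(x)$ be the set given by the $p$-th inequality of $G_j(x)$ alone. The substitute functional $\widetilde I$ is obtained from (3) by replacing $H$ with
$$
\widetilde H(x,z)=\frac12\max_{|\psi|=1}\Big(\langle z,\psi\rangle-\max_i\langle f_i(x),\psi\rangle-\sum_{j=1}^s\min_pc(A_jG_{jp}(x),\psi)\Big)_+^2. \tag{4}
$$
Our problem is to determine the differential properties of $I$ and $\widetilde I$.

## 4. Differential properties of the intersection

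In this section $G$ is an admissible intersection.

**Lemma 4.1.** *For all $x\in U$ and $v\in\mathbb R^\nu$ one has $\rho^2(v,G(x))\le g(x,v)_+$.*

*Proof.* Let $v\notin G(x)$ and let $u$ be its projection onto $G(x)$. For $0<\alpha<1$ the point $u+\alpha(v-u)$ lies outside $G(x)$. Since $g(x,u)\le0$, condition (A2) gives
$$
0<g(x,u+\alpha(v-u))\le\alpha g(x,v)-\alpha(1-\alpha)|v-u|^2 .
$$
Divide by $\alpha$ and let $\alpha\downarrow0$. ∎

The lemma alone gives Hölder continuity with exponent $1/2$. To gain more we use (A3) at all nearby points.

**Theorem 4.2.** *An admissible intersection is locally Lipschitz on $U$. Consequently, so is the right-hand side of (2).*

*Proof.* Let $B_{2\delta}(\bar x)\subset U$. By (A1) and (A2), the sets $G(x)$, $x\in B_{2\delta}(\bar x)$, lie in one ball $B_R(0)$. On $B_{2\delta}(\bar x)\times B_{R+1}(0)$ the second differential of $2g_p(x,v)-|v|^2+L^2|x|^2$ in a direction $(d,w)$ is at least
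$$
2|w|^2-C|d||w|+(2L^2-C)|d|^2,
$$
where $C$ does not depend on $L$. Fix $L>0$ so large that these functions are convex. Extend their maximum to a convex function $\phi$ on the whole space, Lipschitz with some constant $N$, and put
$$
\hat g(x,v)=\phi(x,v)+|v|^2-L^2|x|^2 .
$$
For $x\in B_{2\delta}(\bar x)$ the convex set $\{v\mid\hat g(x,v)\le0\}$ meets $B_{R+1}(0)$ in the nonempty set $G(x)\subset B_R(0)$. Hence it equals $G(x)$.

Take $x,x'\in B_\delta(\bar x)$ and $v\in G(x)\setminus G(x')$, and let $0<\varrho<\rho(v,G(x'))$. Let $u$ minimize $\hat g(x',\cdot)$ on $B_\varrho(v)$, so that $\hat g(x',u)>0$. The point $(x',u)$ minimizes the convex function $\phi(y,w)+|w|^2$ on $\{x'\}\times B_\varrho(v)$. Hence $\phi$ has a subgradient $(\xi,\eta)$ at $(x',u)$ with
$$
\langle\eta+2u,w-u\rangle\ge0\qquad\forall w\in B_\varrho(v). \tag{5}
$$
Put $a=\xi/(2L^2)$ and $b=-\eta/2$. Replacing $\phi$ by the corresponding affine minorant and completing the squares, we get
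$$
\hat g(y,w)\ge|w-b|^2-\sigma(y),\qquad\sigma(y)=L^2|y-a|^2+\gamma, \tag{6}
$$
for some $\gamma\in\mathbb R$, with equality at $(x',u)$.

By (6) and (A3), $\sigma\ge0$ on $B_{2\delta}(\bar x)$. Moreover, $|v-b|\le\sqrt{\sigma(x)}$ and $|u-b|>\sqrt{\sigma(x')}$. By (5), $u$ is the projection of $b$ onto $B_\varrho(v)$. As $u\ne b$, we have $|v-b|=\varrho+|u-b|$. Therefore
$$
\varrho<\sqrt{\sigma(x)}-\sqrt{\sigma(x')}. \tag{7}
$$

If $\gamma\ge0$, then $\sqrt\sigma$ is $L$-Lipschitz. Otherwise $\gamma=-L^2r_0^2$ with $r_0>0$, and the open ball with center $a$ and radius $r_0$ misses $B_{2\delta}(\bar x)$. For $y\in B_\delta(\bar x)$ we then have $|y-a|\ge r_0+\delta$. Thus $\sigma(y)\ge L^2\delta|y-a|$ and
$$
|\nabla\sqrt\sigma(y)|^2=\frac{L^4|y-a|^2}{\sigma(y)}\le\frac{L^2|y-a|}{\delta}\le\frac{L^2(|\bar x|+\delta)+N/2}{\delta}=:L_1^2 .
$$
Since $L\le L_1$, in both cases (7) gives $\rho(v,G(x'))\le L_1|x-x'|$. It remains to interchange $x$ and $x'$. ∎

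**Remark 4.3.** The theorem also covers sliding velocities. Let $\nu=n$, let $\mathcal S\subset U$ be a $C^3$ submanifold, and suppose that $G(x)$ meets the tangent space $T_x\mathcal S$ for all $x\in\mathcal S$. Then $G(x)\cap T_x\mathcal S$ is locally Lipschitz on $\mathcal S$, even where $G(x)$ only touches $T_x\mathcal S$. Indeed, for a local parametrization $x=\Phi(y)$ the functions $g_p(\Phi(y),\Phi'(y)u)$ satisfy (A1)–(A3) locally in $y$.

Now fix $x\in U$ and $v\in G(x)$. Write the Taylor expansions
$$
g_p(x+d,v+w)=g_p(x,v)+\ell_p(d,w)+q_p(d,w)+o(|d|^2+|w|^2)
$$
with linear forms $\ell_p$ and quadratic forms $q_p$. Put $\mathcal R=\{p\mid g_p(x,v)=0\}$ and
$$
\Lambda=\Big\{\lambda\in\Delta_m\ \Big|\ \lambda_p=0\text{ for }p\notin\mathcal R,\ \ \sum_p\lambda_p\ell_p(0,\cdot)=0\Big\},
$$
$$
D(d)=\Big\{w\ \Big|\ \ell_p(d,w)\le0\ \ \forall p\in\mathcal R,\quad\sum_p\lambda_pq_p(d,w)\le0\ \ \forall\lambda\in\Lambda\Big\}. \tag{8}
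$$

**Theorem 4.4.** *For every $d\in\mathbb R^n$ the set $D(d)$ is nonempty, and*
$$
w\in D(d)\iff\rho\big(v+\alpha w,G(x+\alpha d)\big)=o(\alpha),\quad\alpha\downarrow0. \tag{9}
$$
*If $\langle\psi,v\rangle=c(G(x),\psi)$, then*
$$
\theta(d):=\lim_{\alpha\downarrow0}\frac{c(G(x+\alpha d),\psi)-c(G(x),\psi)}{\alpha}=\sup_{w\in D(d)}\langle\psi,w\rangle. \tag{10}
$$

*Proof.* a) Call $w$ *tangent for $d$* if $v+\alpha_kw_k\in G(x+\alpha_kd)$ for some sequences $\alpha_k\downarrow0$ and $w_k\to w$. By Theorem 4.2 tangent vectors exist for every $d$. They satisfy $\ell_p(d,w)\le0$ for $p\in\mathcal R$.

Let $\lambda\in\Lambda$. It follows that $\sum\lambda_p\ell_p(d,0)\le0$ for all $d$, so the form $\sum\lambda_p\ell_p$ vanishes identically. For a tangent vector we now get
$$
0\ge\sum\lambda_pg_p(x+\alpha_kd,v+\alpha_kw_k)=\alpha_k^2\sum\lambda_pq_p(d,w)+o(\alpha_k^2).
$$
Thus all tangent vectors belong to $D(d)$.

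b) Let $w\in D(d)$. By Farkas' lemma, the second group of conditions in (8) means that the linear system
$$
\ell_p(0,\xi)+q_p(d,w)\le0,\qquad p\in\mathcal R,
$$
has a solution $\xi$. Then $g_p(x+\alpha d,v+\alpha w+\alpha^2\xi)\le o(\alpha^2)$ for $p\in\mathcal R$, and the other constraints remain strict for small $\alpha$. Lemma 4.1 gives the right-hand condition of (9). Together with a), this proves (9). It also shows that the lower limit of the quotient in (10) is at least the supremum.

c) It remains to estimate the upper limit, and we may assume $\psi\ne0$. By (A2) the midpoint of two different points of $G(x)$ is interior. Hence $v$ is the only maximizer of $\langle\psi,\cdot\rangle$ on $G(x)$, and the maximizers $v_\alpha$ on $G(x+\alpha d)$ tend to $v$. The quotient in (10) equals $\langle\psi,w_\alpha\rangle$, where $w_\alpha=(v_\alpha-v)/\alpha$.

Suppose that there is $\lambda\in\Lambda$. Then $\sum\lambda_pg_p(x,u)\ge|u-v|^2$ for all $u$, so $G(x)=\{v\}$. By Theorem 4.2 the vectors $w_\alpha$ are bounded, and by a) their limit points lie in $D(d)$.

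Suppose that $\Lambda=\emptyset$. By Gordan's theorem there is $\bar w$ with $\ell_p(0,\bar w)\le-1$ for $p\in\mathcal R$. For these $p$, the mean value theorem in $x$ and convexity in $v$ give
$$
0\ge g_p(x+\alpha d,v_\alpha)=g_p(x,v_\alpha)+\alpha\ell_p(d,0)+o(\alpha)\ge\alpha\ell_p(d,w_\alpha)+o(\alpha).
$$
Hence $w_\alpha+\varepsilon_\alpha\bar w\in D(d)$ for suitable $\varepsilon_\alpha\to0$.

In both cases the upper limit of $\langle\psi,w_\alpha\rangle$ does not exceed the supremum. ∎

## 5. Lipschitz definable functions as differences of convex ones

Formula (10) does not yet give a quasidifferential. We obtain one from a general theorem. First we recall the mixing lemma of Veselý and Zajíček [18], with a proof that keeps track of the constant.

**Lemma 5.1.** *Let $f$ be continuous on an open convex set $\mathcal O$, and let $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x\in\mathcal O$, where $f_i\in\mathcal D_K$. Then $f\in\mathcal D_{N^3K}(\mathcal O)$.*

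*Proof.* Write $f_i=u_i-v$ with convex $NK$-Lipschitz functions $u_i$ and $v$, where $v$ is the same for all $i$. Put $u=f+v$ and $w=\sum_{i<j}\max\{u_i,u_j\}$.

Fix $x$. By continuity, for every sufficiently small $d$ there are indices $i,j$ with
$$
u(x+d)=u_i(x+d),\qquad u(x-d)=u_j(x-d),\qquad u_i(x)=u_j(x)=u(x).
$$
In particular $|u(x+d)-u(x)|\le NK|d|$, so $u$ is $NK$-Lipschitz on $\mathcal O$.

If $i=j$, the second difference $u(x+d)+u(x-d)-2u(x)$ is nonnegative. If $i\ne j$, the function $u+\max\{u_i,u_j\}$ is at least $u_i+u_j$ at $x\pm d$ and equals it at $x$, so its second difference is nonnegative. Thus at each point the continuous function $u+w$ has nonnegative second differences for all small $d$, and is therefore convex. Finally, $f=(u+w)-(v+w)$. ∎

**Theorem 5.2.** *Let $f_\tau:\mathbb R^n\to\mathbb R$, $\tau\in\mathcal T$, be a definable family of $L$-Lipschitz functions. Then there is $K$ such that $f_\tau\in\mathcal D_K$ for all $\tau\in\mathcal T$.*

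*Proof.* We use induction on $n$, the case $n=0$ being trivial. Adjoin a number $R>0$ to the parameter $\tau$ and put $\mathcal O_\tau=(-R,R)^n$. It suffices to prove the following claim.

$(*)$ *There are $N$ and $K_1$, independent of $\tau$, such that a dense subset of $\mathcal O_\tau$ is covered by at most $N$ sets, on each of which $f_\tau$ agrees with a function from $\mathcal D_{K_1}$.*

Indeed, the agreement extends to the closures of these sets. Lemma 5.1 then gives $f_\tau\in\mathcal D_{N^3K_1}(\mathcal O_\tau)$, and (D2) allows us to let $R\to\infty$.

All decompositions below are made in the total space, with the coordinates $\tau$ placed first. The number of pieces is therefore bounded independently of $\tau$. We work in the fibres and omit $\tau$ from the notation.

a) *Choice of a direction.* Let $S$ be a symmetric matrix of operator norm one and let $\mathbf n_1,\dots,\mathbf n_{2n}$ be unit vectors. The polynomial $\langle S\eta,\eta\rangle\prod_i\langle\mathbf n_i,\eta\rangle$ in $\eta$ is nonzero. By compactness, the maximum of its modulus on the unit sphere is at least $2\varepsilon$, where $\varepsilon>0$ depends only on $n$. Each factor has modulus at most one, so at a maximum point $\eta$
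$$
|\langle S\eta,\eta\rangle|\ge2\varepsilon,\qquad|\langle\mathbf n_i,\eta\rangle|\ge2\varepsilon,\quad i=\overline{1,2n}. \tag{11}
$$

Cut the unit spheres of vectors and of symmetric matrices into finitely many semialgebraic pieces of diameter at most $\varepsilon$. Take a cell decomposition of $\{(\tau,x)\mid x\in\mathcal O_\tau\}$ with the following property. On each cell with open fibres, $f$ is $C^2$ in $x$, and either $\nabla^2f\equiv0$, or $\nabla^2f$ does not vanish and $\nabla^2f/\|\nabla^2f\|$ stays in one piece. The other cells have nowhere dense fibres and are discarded. An open fibre has the form
$$
C=\{x\mid\alpha_i(x_1,\dots,x_{i-1})<x_i<\beta_i(x_1,\dots,x_{i-1}),\ i=\overline{1,n}\}.
$$

Call *walls* of $C$ the $2n$ hypersurfaces $x_i=\alpha_i$ and $x_i=\beta_i$, where $(x_1,\dots,x_{i-1})$ runs over the projection of $C$ and $x_{i+1},\dots,x_n$ are arbitrary. Every boundary point of $C$ lies on a wall, as one sees from the first index at which the strict inequalities fail.

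Refine the decomposition of the base $(\tau,x_1,\dots,x_{n-1})$ so that the walls with $i=n$ are $C^1$ and the unit normal of each stays in one piece. Then do the same for $i=n-1$, and so on. Refining a base preserves the properties already obtained.

If $\nabla^2f\equiv0$ on $C$, then $f$ is affine there and $C$ is a set of the kind required in $(*)$. For any other cell choose $S$ and $\mathbf n_i$ from the corresponding pieces, and take $\eta$ from (11). It does not depend on $\tau$. Introduce orthonormal coordinates $x=(x',y)$ with the $y$-axis along $\eta$. After changing the sign of $f$ if necessary, we have
$$
f_{yy}\ge\varepsilon\|\nabla^2f\|>0\ \text{ on }C,\qquad|\langle\mathbf n,\eta\rangle|\ge\varepsilon\ \text{ for all unit normals }\mathbf n\text{ of the walls}. \tag{12}
$$

b) *Division into bands.* A line parallel to $\eta$ meets $C$ in a uniformly bounded number of bounded open intervals. Their endpoints are definable functions of $(\tau,x')$ and lie on the walls. Decompose the base $(\tau,x')$ into cells on which the number of intervals is constant and each endpoint is $C^1$ and stays on one wall. Up to a nowhere dense set, $C$ is then a finite union of bands
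$$
\{(x',y)\mid x'\in\Omega,\ a(x')<y<b(x')\}
$$
with open $\Omega\subset\mathbb R^{n-1}$. By (12), $|\nabla a|\le1/\varepsilon$ and $|\nabla b|\le1/\varepsilon$.

Fix a band. For $\xi\in[-L,L]$ let $y_\xi(x')$ be the minimizer of the strictly convex function $y\mapsto f(x',y)-\xi y$ on $[a(x'),b(x')]$. It is definable in $(\tau,\xi,x')$, continuous in $x'$ and nondecreasing in $\xi$. On the open set where $a<y_\xi<b$ we have $f_y(x',y_\xi)=\xi$. There the implicit function theorem and (12) give
$$
|\nabla y_\xi|=\frac{|\nabla_{x'}f_y|}{f_{yy}}\le\frac1\varepsilon .
$$
A segment in $\Omega$ splits into finitely many points and intervals, on each of which $y_\xi=a$, or $y_\xi=b$, or $a<y_\xi<b$. Hence $y_\xi$ is locally $1/\varepsilon$-Lipschitz on $\Omega$. The function $f_0(x')=f(x',a(x'))+La(x')$ is also locally Lipschitz, with a constant depending only on $L$ and $\varepsilon$.

Split $\Omega$ according to (KP), and let $\Omega'$ be a nonempty part. On $\Omega'$ the functions $f_0$ and $y_\xi$ are Lipschitz with a constant $L_1$ independent of $\tau$ and $\xi$. Extend them to $\mathbb R^{n-1}$ by McShane's formula, for example
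$$
y_\xi(x')=\inf_{u\in\Omega'}\big(y_\xi(u)+L_1|x'-u|\big).
$$
The extensions form definable families of $L_1$-Lipschitz functions. By the induction hypothesis they all belong to one class $\mathcal D_{K_0}$.

c) *Representation on a band.* For $a(x')<u<b(x')$, the inequalities $\xi<f_y(x',u)$ and $y_\xi(x')<u$ are equivalent. Since $|f_y|\le L$, this gives
$$
f_y(x',u)=-L+\int_{-L}^L\mathbf 1_{\{y_\xi(x')<u\}}\,d\xi .
$$
Integrating in $u$ from $a(x')$ to $y$, we obtain on the part of the band over $\Omega'$
$$
f(x',y)=f_0(x')-Ly+\int_{-L}^L\big(y-y_\xi(x')\big)_+d\xi . \tag{13}
$$
Replace the integral by its Riemann sums. By (D1) the resulting functions on $\mathbb R^n$ belong to $\mathcal D_{K_1}$ with $K_1=K_0+L+2L(K_0+1)$. They converge to $f$ on this part of the band, since the integrand is monotone in $\xi$. By (D2), $f$ agrees there with a function from $\mathcal D_{K_1}$. Taking the largest of the finitely many constants $K_1$ proves $(*)$. ∎

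**Remark 5.3.** A locally Lipschitz definable function on an open set can be restricted to a small closed ball and extended by McShane's formula. So it is locally a difference of convex functions, and in particular it is quasidifferentiable everywhere.

The functions $g_p$ in (1) are not supposed to be definable. Nevertheless the theorem applies to the derivative (10).

**Corollary 5.4.** *For an admissible intersection $G$ and every $\psi$, the function $c(G(\cdot),\psi)$ is quasidifferentiable on $U$. When $(x,\psi)$ runs over a compact subset of $U\times\mathbb R^\nu$, the derivatives (10) belong to one class $\mathcal D_K$.*

*Proof.* By Theorem 4.2 these derivatives are $L$-Lipschitz in $d$ with a common $L$. The right-hand side of (10) depends only on $d$ and on a finite-dimensional vector $\tau$. This vector consists of $\psi$, the numbers $g_p(x,v)$ and the coefficients of $\ell_p$ and $q_p$.

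Regard $\tau$ as a free parameter. Let $\mathcal T$ be the set of all $\tau$ for which the right-hand side of (10) is a finite $L$-Lipschitz function of $d$. By the Tarski–Seidenberg theorem, $\mathcal T$ and this family of functions are semialgebraic. Apply Theorem 5.2 and (D3). ∎

## 6. Minimum conditions of the functional $I(x,z)$

Fix $(x,z)\in U\times\mathbb R^n$. Let $\pi$ be the projection of $z$ onto $F(x)$, and put $\psi=z-\pi$. Introduce the nonempty compact set
$$
\mathcal M=\Big\{\mu\in\Delta_r\ \Big|\ \pi-\sum_i\mu_if_i(x)\in\sum_jA_jG_j(x)\Big\}.
$$
Let $\theta_j$ be the derivative (10) for the mapping $G_j$ and the vector $A_j^{\mathsf T}\psi$.

**Lemma 6.1.** *The function $H$ is locally Lipschitz, and for $d=(d_1,d_2)\in\mathbb R^n\times\mathbb R^n$*
$$
H'(x,z;d)=\langle\psi,d_2\rangle-\max_{\mu\in\mathcal M}\sum_i\mu_i\langle\psi,f_i'(x)d_1\rangle-\sum_j\theta_j(d_1). \tag{14}
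$$
*When $(x,z)$ runs over a compact subset of $U\times\mathbb R^n$, the functions $H'(x,z;\cdot)$ belong to one class $\mathcal D_K$.*

*Proof.* The Lipschitz property follows from Theorem 4.2. Note that $\langle\psi,\pi\rangle=c(F(x),\psi)$, and write $H_\alpha=H(x+\alpha d_1,z+\alpha d_2)$.

Let $\mu\in\mathcal M$ and $\pi=\sum\mu_if_i(x)+\sum A_jv_j$ with $v_j\in G_j(x)$. Then $v_j$ maximizes $\langle A_j^{\mathsf T}\psi,\cdot\rangle$ on $G_j(x)$. Take any $w_j$ from the set (8) constructed for $G_j$, $v_j$ and $d_1$. By (9), $F(x+\alpha d_1)$ contains a point $\pi+\alpha w+o(\alpha)$, where
$$
w=\sum\mu_if_i'(x)d_1+\sum A_jw_j .
$$
Hence $H_\alpha\le H_0+\alpha\langle\psi,d_2-w\rangle+o(\alpha)$. Optimizing over $w_j$ and $\mu$ and using (10), we see that the upper limit of $(H_\alpha-H_0)/\alpha$ does not exceed the right-hand side of (14).

Conversely, let $\pi_\alpha$ be the projection of $z+\alpha d_2$ onto $F(x+\alpha d_1)$. Let $\mu^\alpha\in\Delta_r$ be the weights in some representation of $\pi_\alpha$ according to (2). Since $\pi_\alpha\to\pi$, all limit points of $\mu^\alpha$ lie in $\mathcal M$. Convexity of the square gives
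$$
H_\alpha\ge H_0+\langle\psi,\alpha d_2+\pi-\pi_\alpha\rangle ,
$$
while
$$
\begin{aligned}
\langle\psi,\pi_\alpha\rangle&\le\sum_i\mu_i^\alpha\langle\psi,f_i(x+\alpha d_1)\rangle+\sum_jc\big(G_j(x+\alpha d_1),A_j^{\mathsf T}\psi\big)\\
&\le\langle\psi,\pi\rangle+\alpha\sum_i\mu_i^\alpha\langle\psi,f_i'(x)d_1\rangle+\alpha\sum_j\theta_j(d_1)+o(\alpha).
\end{aligned}
$$
This gives the opposite estimate for the lower limit, and (14) is proved.

The first two terms of (14) form a concave function of $d$ whose Lipschitz constant is locally bounded in $(x,z)$. The last assertion now follows from Corollary 5.4 and (D1). ∎

**Theorem 6.2.** *Let $F$ have form (2) with admissible intersections $G_j$, and let $(x,z)\in X$, $x([0,T])\subset U$. Then $I$ is quasidifferentiable at $(x,z)$. More precisely, there are bounded measurable mappings $V(t)$, $W(t)$ with convex compact values in $\mathbb R^{2n}$ such that for all $d\in X$*
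$$
I'(x,z;d)=\max_{v(\cdot)\in V(\cdot)}\int_0^T\langle v(t),d(t)\rangle dt+\min_{w(\cdot)\in W(\cdot)}\int_0^T\langle w(t),d(t)\rangle dt, \tag{15}
$$
*the extrema being taken over measurable selections. If $(x,z)$ is a local minimum point of $I$, then*
$$
-W(t)\subset V(t)\quad\text{for almost all }t\in[0,T]. \tag{16}
$$

*Proof.* The functional $I_0$ is Gateaux differentiable, and its gradient is a bounded vector-function $\nabla I_0(t)$; see [1, formulas (20)–(22)]. Put
$$
\Theta_t(u)=H'(x(t),z(t);u)+\langle\nabla I_0(t),u\rangle,\qquad u\in\mathbb R^{2n}.
$$
By Lemma 6.1 all the $\Theta_t$ belong to one class $\mathcal D_K$. Since $H$ is locally Lipschitz and $d$ is bounded, dominated convergence gives
$$
I'(x,z;d)=\int_0^T\Theta_t(d(t))\,dt. \tag{17}
$$

Let $\mathcal K$ be the compact metric space of pairs of nonempty convex compact subsets of $B_K(0)$. Let $\mathcal E$ be the set of positively homogeneous functions from $\mathcal D_K$, with the uniform metric on the unit ball. By (D3) we have a continuous surjection $\mathcal K\to\mathcal E$. By the measurable selection theorem [19, Chapter 8] it has a Borel right inverse.

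For each $u$ the function $t\mapsto\Theta_t(u)$ is measurable, being a limit of measurable difference quotients. Distances in $\mathcal E$ are suprema over a countable set of points $u$, so $t\mapsto\Theta_t\in\mathcal E$ is measurable. Composing it with the right inverse, we get measurable mappings $V,W$ with
$$
\Theta_t(u)=c(V(t),u)-c(-W(t),u).
$$
Their sets of measurable selections are convex, closed and bounded in $L^2$, hence weakly compact. By measurable selection again, the extrema commute with the integral. So (17) becomes (15).

At a local minimum point, (17) is nonnegative on $X$, and by density on $L^2_{2n}[0,T]$. Take $d=u\mathbf 1_E$ with rational vectors $u$ and measurable sets $E$. We conclude that $\Theta_t\ge0$ for almost all $t$, which is (16). ∎

**Corollary 6.3.** *Under the same assumptions the conclusions of Theorem 6.2 hold for $\widetilde I$, whether or not the maximizing vector $\psi$ in (4) is unique.*

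*Proof.* For $P=(p_1,\dots,p_s)$, let $F_P$ be mapping (2) with $G_{jp_j}$ in place of $G_j$. Each $G_{jp}$ is an admissible intersection. Interchanging the maxima in (4) gives
$$
\widetilde H(x,z)=\max_P\tfrac12\rho^2(z,F_P(x)).
$$
Thus $\widetilde H$ is locally Lipschitz, and its directional derivative is the maximum of the derivatives (14) over the active $P$. By Lemmas 6.1 and 5.1 this derivative belongs to one class $\mathcal D_K$ on each compact set of points $(x,z)$. The proof of Theorem 6.2 uses no other properties of $H$. ∎

**Remark 6.4.** The directional derivatives are found from the finite-dimensional convex problems in (10) and (14). For the sets $V(t)$ and $W(t)$, however, we have given an existence proof and not a practical algorithm. Convergence of a descent method is not considered here.

## 7. Examples

**Example 7.1.** Take the two touching discs of [1, Remark 5.1] and add a segment:
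$$
F=\operatorname{co}\{-\mathbf e_1,\mathbf e_1\}+\big(B_1(-\mathbf e_1)\cap B_1(\mathbf e_1)\big)=[-1,1]\times\{0\}.
$$
For $|\psi|=1$ the expression subtracted from $\langle z,\psi\rangle$ in (4) equals
$$
|\psi_1|+\min\{1-\psi_1,1+\psi_1\}=1 .
$$
So $\widetilde H$ vanishes on the whole unit disc. For the problem with $x_0=0$ and no other restrictions, $\widetilde I$ vanishes at $x(t)=t\mathbf e_2$, $z(t)=\mathbf e_2$, although $\rho(\mathbf e_2,F)=1$. The membership test for sums stated in [1, Remark 5.1] is therefore necessary but not sufficient, and in general $I$ cannot be replaced by $\widetilde I$.

**Example 7.2.** If $\Lambda=\emptyset$, linear programming duality turns (10) into the classical formula (see [5])
$$
\theta(d)=\min\Big\{-\sum_{p\in\mathcal R}\mu_p\ell_p(d,0)\ \Big|\ \mu\ge0,\ \sum_{p\in\mathcal R}\mu_p\nabla_vg_p(x,v)=\psi\Big\}.
$$
This function is concave and piecewise linear. At a point of contact the picture changes. Let $n=\nu=2$ and
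$$
g_{1,2}(x,v)=|v\pm\mathbf e_1|^2-1-\sigma(x),\qquad\text{so that}\quad c(G(x),\mathbf e_2)=\sqrt{\sigma(x)}. \tag{18}
$$
For $\sigma(x)=|x|^2$, at $x=v=0$ we find $\Lambda=\{(\frac12,\frac12)\}$ and $D(d)=\{0\}\times[-|d|,|d|]$. Hence $\theta(d)=|\psi_2|\,|d|$. For $\psi_2\ne0$ this function is convex and is not piecewise linear, although the support functions of both discs have zero gradient in $x$ at the origin.

**Example 7.3.** Let $n=\nu=2$, $g_1=|v|^2-x_1^2$ and $g_2=|v-x|^2-x_2^2$. Both circles pass through $(x_1,0)$, so (A3) holds. They also pass through the reflection of this point in the line $\mathbb Rx$.

Let the polar angle $\varphi$ of $x$ lie in $(0,\pi/4)$. The outer normals at the reflected point have angles $2\varphi$ and $2\varphi+\pi/2$, so this point maximizes $v_2$ on $G(x)$. Since $G$ is positively homogeneous, the derivative at $x=0$ for $\psi=\mathbf e_2$ is
$$
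\theta(d)=\frac{2d_1^2d_2}{d_1^2+d_2^2},\qquad0<d_2<d_1 .
$$
Thus two discs already produce a rational derivative with a singular denominator.

**Example 7.4.** The assumptions on the inequalities are essential.

a) In (18) take $\sigma=|x_1|^{1+\beta}$ with $0<\beta<1$. The functions $g_p$ and the support functions of both discs are locally $C^{1,\beta}$ in $x$, but $G$ is not Lipschitz near the origin. So continuous differentiability, which is assumed in [1] for segments, is not enough in the plane.

b) In (18) take $\sigma=x_1^2(2+\sin\ln|x_1|)^2$, extended by zero at $x_1=0$. The functions $g_p$ are $C^{1,1}$. Near the origin $H(x,\mathbf e_2)=\frac12(1-\sqrt{\sigma(x)})^2$, which has no derivative at $x=0$ in the direction $\mathbf e_1$. Hence $I$ is not directionally differentiable at the constant pair $(0,\mathbf e_2)$.

c) In (18) take $\sigma=x_1$. The intersection is nonempty exactly for $x_1\ge0$ and is not Lipschitz up to the boundary. So $U$ must be open (compare [8, Example 3.1]).

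d) The scalar inequality $v^4\le x^2$ gives $c(G(x),1)=\sqrt{|x|}$. So strict convexity cannot replace (A2).

e) For any 1-Lipschitz function $f$ on $\mathbb R$, the inequalities $(v-f(a))^2\le(x-a)^2$, $a\in\mathbb R$, define $G(x)=\{f(x)\}$. So directional differentiability may fail for infinitely many constraints.
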